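# Hölder error bounds of optimal order for polyhedral vector inverse mixed quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Robinson, every affine variational inequality on a polyhedron has a local Lipschitz error bound. We determine what replaces this theorem when there are several criteria. We consider vector inverse mixed quasi-variational inequalities (VIMQVI) in $R^n$ with $m\ge2$ criteria and polyhedral data. No monotonicity, no common solution of the component problems, and no Lipschitz condition on projections is assumed. If the problem is solvable, then the distance from any $x\in R^n$ to the solution set is at most $C(1+\|x\|)^{2-1/N}r(x)^{1/N}$, where $r$ is the residual gap function and $N$ depends only on $n$ and $m$. For two criteria the best value is exactly $N=n$. In general it lies between $\lfloor n/p\rfloor^p$ and $(22n/p)^p$, where $p=\min\{m-1,n\}$, so it has order $n^{m-1}$ for fixed $m$. The lower bounds already hold for unconstrained monotone affine problems. For integer data we also bound the constant in the general estimate. As a result, polynomially many digits of the residual certify proximity to a solution when the number of criteria is bounded, and in general they do not when it is unbounded. Corresponding error bounds hold for the regularized gap function at feasible points and for the D-gap function.

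**MSC:** 49J40; 90C29; 90C31; 14P10

**Keywords:** Vector inverse mixed quasi-variational inequality; Gap function; Hölder error bound; Polyhedral multifunction; Łojasiewicz inequality

## 1 Introduction

An error bound estimates the distance to the solution set of a variational inequality by the value of a gap function. Such estimates underlie stopping rules and stability results. For scalar problems there are two classical ways to obtain them. One uses strong monotonicity. The other uses polyhedrality: building on Hoffman's lemma [1], Robinson [2] and Luo and Tseng [3] showed that the residual of any affine variational inequality on a polyhedron gives a local Lipschitz error bound.

Vector variational inequalities (VVI) go back to Giannessi [4]. Their error bound theory has mainly followed the first way. Charitha and Dutta [5] and Sun and Chai [6] used regularized gap functions under strong monotonicity assumptions. Wang, Chen, and Chen [7] introduced the VIMQVI, which unifies VVI with the mixed problems of Solodov [8] and the inverse quasi-variational inequalities of Aussel et al. [9]. Their bounds require strongly monotone couples, a small Lipschitz constant for the projection onto the moving set, and a point that solves all the component problems. The last requirement excludes criteria that really conflict. In vector optimization, error bounds are known for linear objectives [10] and for strongly convex objectives [11]; see Han [12] for a recent account.

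The second way meets an obstacle. The unknown weights of the criteria multiply the unknown point, so the solution set of an affine VVI is in general curved. One can apply the effective Łojasiewicz inequalities and error bounds of D'Acunto and Kurdyka [13], Li et al. [14], or Basu and Mohammad-Nezhad [15]. These give a Hölder exponent that is exponentially small in $n$, even for two criteria. We know of no better general estimate in the literature. This raises the question of how the true exponent depends on the dimension and on the number of criteria.

In this paper we answer this question for VIMQVI with polyhedral data (Definition 2.2). Let $1/N^*(n,m)$ be the best exponent of the residual that is valid on bounded sets for all solvable problems of this class. Robinson's theorem gives $N^*(n,1)=1$. For $m\ge 2$ we prove
$$
N^*(n,2)=n,\qquad \lfloor n/p\rfloor^p\le N^*(n,m)\le (22n/p)^p,\qquad p=\min\{m-1,n\}.
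$$
Thus each additional criterion costs one power of the dimension. The numbers of constraints and of pieces play no role, and the lower bounds hold for monotone affine VVI without constraints. Our error bounds hold on all of $R^n$, with a factor that grows at most quadratically. For integer data, the constant in the general bound has a number of digits that is polynomial for fixed $m$.

The general upper bound uses the description of Łojasiewicz exponents by normalized blow-ups, due to Lejeune-Jalabert and Teissier [16], and a degree estimate of Ein and Lazarsfeld [17]. We apply these to a Lagrangian, as is done with the gradient inequality in [14]. The main point is that our Lagrangian is affine in each of three groups of variables, one of which has dimension at most $p$. This controls both the exponent and the constant. The exact result for two criteria has a separate, elementary proof.

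## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $d(x,S)$ for the distance to $S$, with $d(x,\emptyset)=\infty$. The normal cone of a convex set $S$ at $u$ is $\mathcal N_S(u)$, which is empty if $u\notin S$. The unit simplex is $\Delta$, its dimension being clear from the context. Polyhedra are closed and convex, logarithms have base 2, and the constants in $O(\cdot)$ are absolute.

Let $F_1,\dots,F_m,h:R^n\to R^n$, let $f_1,\dots,f_m:R^n\to R$ be convex, and let each $K(x)\subset R^n$ be nonempty, closed, and convex. The VIMQVI asks for $x$ such that $h(x)\in K(x)$ and
$$
\big(\langle F_i(x),y-h(x)\rangle+f_i(y)-f_i(h(x))\big)_{i=1}^m\notin-\operatorname{int}R^m_+,\qquad\forall y\in K(x).
$$
Its solution set is denoted by $\mathrm{Sol}$. (In [7] the feasibility condition is printed as $x\in K(x)$, but the proofs use $h(x)\in K(x)$.) A VVI is the case $h=\mathrm{id}$, $f_i=0$, $K$ constant. For $\lambda\in\Delta$, put $F_\lambda=\sum\lambda_iF_i$ and $f_\lambda=\sum\lambda_if_i$. A *gap function* on a set is a function that is nonnegative there and vanishes exactly at the solutions.

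**Definition 2.1** ([18]) For $\rho>0$, the generalized $f$-projection $\Pi^f_Sz$ is the minimizer of $\|y-z\|^2+2\rho f(y)$ over $y\in S$.

Here $S$ is nonempty, closed, and convex, and $f$ is finite and convex. The map $\Pi_S^f$ is nonexpansive, and
$$
u=\Pi^f_Sz\iff z-u\in\rho\,\partial f(u)+\mathcal N_S(u).\tag{1}
$$

**Definition 2.2** The VIMQVI is *polyhedral* if $K(x)=\{y:By\le b(x)\}$ for a fixed matrix $B$, and the graphs of $h$, of each $F_i$, of each $\partial f_i$, and of each component of $b$ are finite unions of polyhedra.

This covers continuous piecewise affine $F_i,h,b$ and convex piecewise linear-quadratic $f_i$ [19, Proposition 12.30].

Let $\tau\ge1$. A vector, matrix, or polynomial has *height* $\tau$ if its coefficients are integers of absolute value at most $2^\tau$. A polyhedron has height $\tau$ if it is defined by linear inequalities of height $\tau$. A polyhedral VIMQVI has height $\tau$ if $B$ and all the polyhedra in Definition 2.2 do.

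**Lemma 2.1** ([1], [20, Chapter 10]) *Let $P=\{w\in R^d:Hw\le a\}$ be nonempty.*

(i) *There is $\kappa$, depending only on $H$, such that $d(w,P)\le\kappa\|(Hw-a)_+\|_\infty$ for all $w$. If $H$ has height $\tau$, one can take $\log\kappa\le\tau(2d)^{O(1)}$.*

(ii) *If $P$ has height $\tau$, then its coordinate projections have height $\tau(2d)^{O(1)}$, and the direction space of each face has a basis of that height. A cone generated by vectors of height $\tau$ in $R^d$ also has height $\tau(2d)^{O(1)}$.*

**Lemma 2.2** ([21, Theorem 14.16]) *Consider a formula over the reals with at most two free variables and one block of $k\ge1$ quantified variables. Suppose its polynomials have degree at most $\delta\ge2$ and height $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have degree $\delta^{O(k)}$ and height $\tau\delta^{O(k)}$.*

In both lemmas, the degree and height bounds do not depend on the number of inequalities.

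## 3 Residual gap functions

For $\rho>0$ define
$$
R^\lambda_\rho(x)=h(x)-\Pi^{f_\lambda}_{K(x)}\big[h(x)-\rho F_\lambda(x)\big],\qquad r_\rho(x)=\min_{\lambda\in\Delta}\|R_\rho^\lambda(x)\|.\tag{2}
$$
The minimum exists because the projection depends continuously on $\lambda$. The following is the usual scalarization argument.

**Theorem 3.1** *For every VIMQVI and every $\rho>0$, $r_\rho$ is a gap function on $R^n$.*

*Proof* Put $\psi_i(y)=\langle F_i(x),y-h(x)\rangle+f_i(y)-f_i(h(x))$. By (1), $R^\lambda_\rho(x)=0$ if and only if $h(x)\in K(x)$ and $\sum\lambda_i\psi_i\ge0$ on $K(x)$. By the theorem of the alternative for convex functions, the latter inequality holds for some $\lambda\in\Delta$ if and only if no $y\in K(x)$ makes all $\psi_i(y)$ negative. ∎

**Remark 3.1** In [7] the minimum is taken only over the vertices of $\Delta$. That function need not vanish on all of $\mathrm{Sol}$. For the VVI on $R$ with $F_1(x)=x$ and $F_2(x)=x-1$, it vanishes only at $0$ and $1$, while $\mathrm{Sol}=[0,1]$. It is never smaller than $r_\rho$, so our error bounds hold for it too.

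### 3.1 Bilinear equations on a polytope

We first bound the exponent in the gradient inequality by a degree. The intersection computation in the proof is that of Ein and Lazarsfeld [17, Section 3], carried out on the graph of the gradient.

**Lemma 3.1** *Let $g$ be a polynomial on $\mathbb C^\ell$, and suppose the graph $X\subset\mathbb C^{2\ell}$ of $\nabla g$ has degree at most $D$. For every compact set $S\subset\mathbb C^\ell$ there are $c,\eta>0$ such that*
$$
\|\nabla g(z)\|\ge c\,|g(z)|^{D/(D+1)}\qquad\text{whenever }z\in S\text{ and }|g(z)|\le\eta .
$$

*Proof* We may assume that $g$ is not constant. Identify $X$ with $\mathbb C^\ell$, and let $\bar X$ be its closure in $\mathbb P^{2\ell}$. The last $\ell$ coordinates $\xi_1,\dots,\xi_\ell$ restrict on $X$ to the partial derivatives of $g$. Let $\nu:X^+\to\bar X$ be the normalized blow-up of the ideal they generate. Thus $X^+$ is the normalization of the closure of the graph of $[\xi_1:\dots:\xi_\ell]$ in $\bar X\times\mathbb P^{\ell-1}$. Write the exceptional Cartier divisor as $E=\sum_je_jE_j$, with prime divisors $E_j$.

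Let $L_1,L_2$ be the pullbacks to $X^+$ of the hyperplane classes of $\bar X$ and $\mathbb P^{\ell-1}$. Then $L_1-L_2=E$. Both classes are nef, and $L_1+L_2$ is ample because normalization is finite. Hence
$$
D\ge L_1^\ell\ge L_1^\ell-L_2^\ell=\sum_je_j\sum_{k=0}^{\ell-1}L_1^k\cdot L_2^{\ell-1-k}\cdot E_j .
$$
The terms of each inner sum are nonnegative integers. They are not all zero, since $(L_1+L_2)^{\ell-1}\cdot E_j>0$. Therefore $e_j\le D$ for every $j$.

Let $\bar z\in X$ be a zero of $g$, and let $E_j$ meet $\nu^{-1}(\bar z)$. The gradient vanishes on the irreducible variety $\nu(E_j)\cap X$. So $g$ is constant there, with value $g(\bar z)=0$. Near a general point of $E_j$, the variety $X^+$ is smooth, $E_j$ is given by a coordinate $t=0$, and $g\circ\nu$ is $t^a$ times a unit, with $a\ge1$. The derivative $\partial_t(g\circ\nu)$ has order exactly $a-1$ along $E_j$. By the chain rule its order is at least $e_j$. Thus
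$$
Da\ge De_j+D\ge(D+1)e_j .
$$

Near any point of $\nu^{-1}(\bar z)$, some $\xi_k\circ\nu$ is a local equation of $E$. The quotient $(g\circ\nu)^D/(\xi_k\circ\nu)^{D+1}$ has no polar divisor through that point, so it is regular there by normality. Since $\nu$ is proper and surjective, $|g|^D\le C\|\nabla g\|^{D+1}$ near $\bar z$. Finitely many such open neighborhoods cover $S\cap g^{-1}(0)$, and $|g|$ has a positive lower bound on the rest of $S$. ∎

**Lemma 3.2** *Let $g(w,t,y)$ be a polynomial on $\mathbb C^d\times\mathbb C^p\times\mathbb C^q$ that is affine in each of $w,t,y$ separately. Then, whatever $d$ is, the graph of $\nabla g$ has degree at most $\sum_j4^j\binom qj\binom pj$.*

*Proof* The degree is the number of solutions of $\nabla g(z)=Az+a$, where $z=(w,t,y)$ and the matrix $A$ and vector $a$ are generic. In particular, the $(w,w)$ block of $A$ is invertible. Since $\nabla_wg$ does not involve $w$, the first $d$ equations express $w$ as a polynomial map of bidegree at most $(1,1)$ in $(y,t)$.

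Substitute this into the other equations. The $q$ equations containing $\nabla_yg$ then have bidegree at most $(1,2)$. The $p$ equations containing $\nabla_tg$ have bidegree at most $(2,1)$. By the multihomogeneous Bézout theorem [22], the number of isolated solutions is at most the coefficient of $\alpha^q\beta^p$ in $(\alpha+2\beta)^q(2\alpha+\beta)^p$. This coefficient is the stated sum. ∎

For $1\le p\le n$ put
$$
N_{n,p}=1+\sum_{j=0}^p4^j\binom{n-1}j\binom pj .
$$
By Vandermonde's identity,
$$
N_{n,p}\le1+4^p\binom{n-1+p}p\le4^p\binom{n+p}p\le\Big(\frac{22n}p\Big)^p.\tag{3}
$$

In the next two lemmas, $Q\subset R^d$ is a polytope containing $0$, and $V_0,\dots,V_p:R^d\to R^n$ are linear. We put
$$
\Phi(w,\lambda)=\sum_{i=0}^p\lambda_iV_iw,\qquad\omega(w)=\min_{\lambda\in\Delta}\|\Phi(w,\lambda)\|,\qquad Z=\{w\in Q:\omega(w)=0\}.
$$

**Lemma 3.3** *Let $1\le p\le n$ and $N=N_{n,p}$. There is $C$ such that $d(w,Z)\le C\omega(w)^{1/N}$ for all $w\in Q$. If $Q$ and the $V_i$ have height $\tau$, one can take $\log C\le\tau L^{O(p)}$, where $L=d+n+p$.*

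*Proof* **Step 1: an inequality on faces.** Fix a face $Q_0$ of $Q$, a face $\Lambda$ of $\Delta$, and a proper face $Y$ of $\{y\in R^n:\|y\|_1\le1\}$, all nonempty. Let $u_1,u_2,\dots$ be a basis of the direction space of $Q_0$. Let $i_0,\dots,i_{p'}$ index the vertices of $\Lambda$. Let $\Sigma$ be the set of $(s,\sigma)\in(0,\infty)\times[0,\infty)$ for which some $(w,\lambda,y)\in Q_0\times\Lambda\times Y$ satisfies
$$
\langle y',\Phi(w,\lambda)\rangle=s\quad\text{for every vertex }y'\text{ of }Y,\tag{4}
$$
$$
|\langle y,\Phi(u_k,\lambda)\rangle|\le\sigma\quad\text{for every }k,\tag{5}
$$
$$
|\langle y,(V_{i_k}-V_{i_0})w\rangle|\le\sigma\quad\text{for }k=1,\dots,p'.\tag{6}
$$

Consider $g=\langle y,\Phi(w,\lambda)\rangle$ in affine coordinates on the affine hull of $Q_0\times\Lambda\times Y$. We have $\dim\Lambda\le p$ and $\dim Y\le n-1$. By Lemma 3.2, Lemma 3.1 applies with $D=N-1$. Condition (4) says that $g=s$ and that the derivatives of $g$ along $Y$ vanish. Conditions (5) and (6) bound the remaining partial derivatives by $\sigma$. Hence there is $\gamma\in(0,1]$ such that
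$$
(s,\sigma)\in\Sigma,\ s\le\gamma\quad\Longrightarrow\quad\sigma^N\ge\gamma s^{N-1}.\tag{7}
$$
This property persists when $\gamma$ decreases. So one $\gamma$ serves for all of the finitely many triples of faces.

**Step 2: the error bound.** Let $\beta\ge2$ bound the norms of all the chosen basis vectors, and put $\theta=\gamma/(2\beta N)$. Let $w^0\in Q$. If $\omega(w^0)>\gamma$, then $d(w^0,Z)\le\gamma^{-1}(\operatorname{diam}Q)\,\omega(w^0)^{1/N}$, because $0\in Z$.

Otherwise choose $\lambda^0$ attaining $\omega(w^0)$, and put $z^0=(w^0,\lambda^0)$. Let $z=(w,\lambda)$ minimize
$$
\|\Phi(z)\|_\infty^{1/N}+\theta\|z-z^0\|
$$
over $Q\times\Delta$. Comparison with $z^0$ gives $s:=\|\Phi(z)\|_\infty\le\gamma$ and $\|z-z^0\|\le\theta^{-1}\omega(w^0)^{1/N}$. It suffices to show that $s=0$.

Suppose $s>0$. Let $Q_0$ and $\Lambda$ be the faces containing $w$ and $\lambda$ in their relative interiors. Let $Y$ be the face exposed by $\Phi(z)$, so that (4) holds. For every $\zeta$ in the direction space of $Q_0\times\Lambda$, minimality of $z$ gives
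$$
\max_{y\in Y}\langle y,\Phi'(z)\zeta\rangle\ge-\theta Ns^{1-1/N}\|\zeta\|.
$$
Apply the minimax theorem on the product of $Y$ and the unit ball of this space. It gives one $y\in Y$ with $|\langle y,\Phi'(z)\zeta\rangle|\le\theta Ns^{1-1/N}\|\zeta\|$ for all such $\zeta$. Thus (5) and (6) hold with $\sigma=(\gamma/2)s^{1-1/N}$, which contradicts (7). The error bound follows with
$$
C=\gamma^{-1}\max\{2\beta N,\operatorname{diam}Q\}.
$$

**Step 3: the size of the constant.** Let the data have height $\tau$. By Lemma 2.1 and Cramer's rule, we may choose the bases of height $\tau L^{O(1)}$, and $\operatorname{diam}Q\le2^{\tau L^{O(1)}}$. It remains to bound $\gamma$ from below. For this we describe $\Sigma$ with only $O(p)$ quantified variables.

For fixed $(\lambda,s,\sigma)$, the points $w\in Q_0$ satisfying (4) form a polytope $W$, and the points $y\in Y$ satisfying (5) form a polytope $Y'$. They are coupled only by the at most $p$ bilinear forms in (6). Given an admissible pair $(w,y)$, fix $y$ and apply Carathéodory's theorem to the image of $W$ under these forms. We can then replace $w$ by a convex combination of $p+1$ vertices of $W$ without changing their values. Next fix this $w$ and do the same for $y\in Y'$.

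By Cramer's rule, each vertex is given by quotients of determinants of a square subsystem of the defining constraints. These determinants are polynomials in $(\lambda,s,\sigma)$ of degree at most $L$ and height $\tau L^{O(1)}$. For each choice of $2(p+1)$ subsystems, require the denominators to be nonzero. Substitute the two convex combinations into (4)–(6) and into the conditions $w\in Q_0$, $y\in Y$, and clear denominators by even powers.

The disjunction over all choices is an existential formula for $\Sigma$. It has $3(p+1)$ quantified variables, namely $\lambda$ and the two vectors of convex weights. Its polynomials have degree $L^{O(1)}$ and height $\tau L^{O(1)}$. By Lemma 2.2, $\Sigma$ has a quantifier-free description of degree $L^{O(p)}$ and height $\tau L^{O(p)}$.

Insert this description into (7), and use Lemma 2.2 again to eliminate $s$ and $\sigma$. Since $N\le L^{O(p)}$, the admissible $\gamma\in(0,1]$ are described by univariate polynomials of height $\tau L^{O(p)}$. By Step 1 they form a nonempty interval with left endpoint $0$. Its right endpoint is $1$ or a positive root of a nonzero polynomial in this description. By Cauchy's root bound, that endpoint is at least $2^{-\tau L^{O(p)}}$. This estimate is uniform over the triples of faces. ∎

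**Lemma 3.4** *If $p=1$, there is $C$ such that $d(w,Z)\le C\omega(w)^{1/n}$ for all $w\in Q$.*

*Proof* Below, $c$ and $C$ denote positive constants depending only on $Q,V_0,V_1$. Write the image of $Q$ under $V=(V_0,V_1)$ as
$$
Q'=\{(v_0,v_1):H_0v_0+H_1v_1\le a\}.
$$
The solutions of $(1-t)v_0+tv_1=0$ are the pairs $\Psi(u,t)=(-tu,(1-t)u)$ with $u\in R^n$. Put
$$
A(t)=-tH_0+(1-t)H_1,\qquad P(t)=\{u:A(t)u\le a\},
$$
and $Z'=\{\Psi(u,t):t\in[0,1],\ u\in P(t)\}$. Every $P(t)$ contains $0$. For $v'\in Z'$, the set $\{w'\in Q:Vw'=v'\}$ is nonempty and lies in $Z$. So Lemma 2.1(i) gives $d(w,Z)\le C\,d(Vw,Z')$.

Let $t$ attain $\varepsilon=\omega(w)$. Since $Q$ is bounded, we may assume $0<\varepsilon\le1$. With $u=V_1w-V_0w$ we have
$$
\|u\|\le C,\qquad\|Vw-\Psi(u,t)\|=\sqrt2\,\varepsilon,\qquad\|(A(t)u-a)_+\|_\infty\le C\varepsilon .
$$
It suffices to prove that $d_0:=d(\Psi(u,t),Z')\le C\varepsilon^{1/n}$.

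Let $\mathcal T$ be the finite set consisting of $0$ and the zeros in $[0,1]$ of those minors of $A(\cdot)$ that are not identically zero. Let $t_0\in\mathcal T$ be nearest to $t$, and put $\delta=|t-t_0|$. Lemma 2.1(i), applied to the finitely many polyhedra $P(t_0)$, gives
$$
d_0\le C(\varepsilon+\delta\|u\|).\tag{8}
$$
This settles the case $\delta\le\varepsilon^{1/n}$. Assume from now on that $\delta>\varepsilon^{1/n}$.

Let $\bar u$ be the metric projection of $u$ onto $P(t)$. We may assume $\bar u\ne u$. Then $u-\bar u=A_J(t)^\top y$, where $y\ge0$ and the rows indexed by $J$ are linearly independent and active at $\bar u$. Choose a maximal minor of $A_J(\cdot)$ that is nonzero at $t$, and let $k$ be its order of vanishing at $t_0$. Then $k\le|J|\le n$. Since $t_0$ is a nearest point of $\mathcal T$, the minor has absolute value at least $c\delta^k$ at $t$. Cramer's rule gives $\|y\|\le C\delta^{-k}\|u-\bar u\|$. Also
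$$
\|u-\bar u\|^2=\langle y,A_J(t)u-a_J\rangle\le C\varepsilon\|y\|.
$$
Hence
$$
d_0\le\|u-\bar u\|\le C\varepsilon\delta^{-k}.\tag{9}
$$
If $k\le n-1$, this is at most $C\varepsilon^{1/n}$.

Suppose $k=n$. Then $A_J$ is square, and its determinant, as a polynomial in $t$, is a nonzero multiple of $(t-t_0)^n$. Therefore $A_J(t)=A'((t-t_0)I+S)$ with $A'$ invertible and $S$ nilpotent. With $a'=(A')^{-1}a_J$ we get
$$
\bar u=\sum_{j=0}^{n-1}\frac{(-S)^ja'}{(t-t_0)^{j+1}} .
$$
By (9), $\|\bar u\|\le C$. If $a'\ne0$, the norm of this sum tends to infinity as $t\to t_0$. There are finitely many pairs $(J,t_0)$, so $\delta\ge c$, and (9) gives $d_0\le C\varepsilon$. If $a'=0$, then $\bar u=0$, and (9) gives $\|u\|\le C\varepsilon\delta^{-n}$. Now (8) yields $d_0\le C(\varepsilon+\varepsilon\delta^{1-n})\le C\varepsilon^{1/n}$. ∎

### 3.2 Error bounds

We can now prove the main result.

**Theorem 3.2** *Consider a polyhedral VIMQVI in $R^n$ with $m\ge2$ criteria. Let $\rho>0$, $p=\min\{m-1,n\}$, and $N=N_{n,p}$.*

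(i) *There is $C\ge1$ such that*
$$
\min\Big\{1,\frac{d(x,\mathrm{Sol})}{1+\|x\|}\Big\}\le C(1+\|x\|)^{1-1/N}\,r_\rho(x)^{1/N},\qquad\forall x\in R^n.\tag{10}
$$
*If $\mathrm{Sol}\ne\emptyset$, it follows with $C'=C\max\{1,d(0,\mathrm{Sol})\}$ that*
$$
d(x,\mathrm{Sol})\le C'(1+\|x\|)^{2-1/N}\,r_\rho(x)^{1/N},\qquad\forall x\in R^n.\tag{11}
$$

(ii) *If the problem has height $\tau$ and $\rho$ is a quotient of positive integers not exceeding $2^\tau$, then in* (i) *one can take $\log C\le\tau(2n)^{O(p)}$.*

(iii) *If $m=2$, then* (i) *also holds with $N=n$, for a possibly different $C$.*

*Proof* Define
$$
T_i(x,e)=F_i(x)+\partial f_i(h(x)-e)+\mathcal N_{K(x)}(h(x)-e)-e/\rho .
$$
We have $\nu\in\mathcal N_{K(x)}(u)$ exactly when, for some set $J$ of rows,
$$
Bu\le b(x),\qquad B_Ju=b_J(x),\qquad\nu\in\operatorname{cone}\{B_j^\top:j\in J\}.
$$
Hence the graph of each $T_i$ is a finite union of polyhedra. For $I\subset\{1,\dots,m\}$ with $|I|=p+1$, the same is true of
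$$
\Gamma_I=\{(x,(v_i)_{i\in I},e):v_i\in T_i(x,e)\text{ for all }i\in I\}.
$$
By (1), convexity of the normal cone, and Theorem 3.1,
$$
(x,v,0)\in\Gamma_I,\quad0\in\operatorname{conv}\{v_i:i\in I\}\quad\Longrightarrow\quad x\in\mathrm{Sol}.\tag{12}
$$
The maps $F_i$, $h$, and $\partial f_i$ grow at most linearly. Indeed, their values are bounded, so each fiber of each polyhedron in their graphs is a polytope. Its vertices are values of finitely many affine functions of the argument.

Fix $x$ and put $r=r_\rho(x)$. Since (10) is trivial for $r\ge1$, assume $r<1$. Choose $\lambda$ attaining the minimum in (2), and put $e=R^\lambda_\rho(x)$ and $u=h(x)-e$. By (1) and the sum rule, there are $s_i\in\partial f_i(u)$ and $\nu\in\mathcal N_{K(x)}(u)$ with
$$
\sum_i\lambda_i(F_i(x)+s_i)+\nu-e/\rho=0 .
$$
The vectors
$$
v_i=F_i(x)+s_i-\sum_j\lambda_j(F_j(x)+s_j)
$$
therefore lie in $T_i(x,e)$ and satisfy $\sum\lambda_iv_i=0$. By Carathéodory's theorem, $0\in\operatorname{conv}\{v_i:i\in I\}$ for some $I$ with $|I|=p+1$. Put $w=(x,(v_i)_{i\in I})$. By linear growth, $\|w\|_\infty\le M:=C_1(1+\|x\|)$ for a constant $C_1\ge1$.

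Let $\{(w',e'):Hw'+H'e'\le a\}$ be one of the polyhedra of $\Gamma_I$ that contains $(w,e)$. Consider the polytope
$$
Q=\{(w_0',w'):0\le w_0'\le1,\ \|w'\|_\infty\le1,\ Hw'\le w_0'a\},
$$
which contains $0$. As linear maps $V_i$ take the coordinate blocks $v_i$, $i\in I$. Only finitely many such systems occur as $x$ varies.

The point $z=(1,w)/M$ has $\omega(z)=0$. It violates the inequalities of $Q$ by at most $\|H'e\|_\infty/M$. By Lemma 2.1(i), there is $z'\in Q$ with $\|z'-z\|\le C_2r/M$, and then $\omega(z')\le C_2r/M$. Since $r/M\le1$, Lemma 3.3 gives $\bar z=(\bar w_0,\bar x,\bar v)\in Z$ with
$$
\|\bar z-z\|\le\delta:=C_3(r/M)^{1/N}.
$$

If $2M\delta\le1$, then $\bar w_0\ge1/(2M)$. In this case $\bar x/\bar w_0\in\mathrm{Sol}$ by (12), and
$$
\Big\|\frac{\bar x}{\bar w_0}-x\Big\|\le\frac{\|\bar x-x/M\|+|\bar w_0-1/M|\,\|x\|}{\bar w_0}\le2M\delta\,(1+\|x\|).
$$
So the left side of (10) is at most $2M\delta$. This is also true if $2M\delta>1$. As $2M\delta=2C_3M^{1-1/N}r^{1/N}$, we obtain (10). Inequality (11) follows from $d(x,\mathrm{Sol})\le\|x\|+d(0,\mathrm{Sol})$.

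For (ii), each polyhedron used above arises from the data by intersections, cone generation, and a bounded number of rounds of projection, in spaces of dimension $O(n^2)$. By Lemma 2.1 and Cramer's rule, $Q$ has height $\tau(2n)^{O(1)}$, and $\log C_1$ and $\log C_2$ obey the same bound. Lemma 3.3 with $L=O(n^2)$ then gives $\log C_3\le\tau(2n)^{O(p)}$.

For (iii), use Lemma 3.4 in place of Lemma 3.3. ∎

Part (ii) gives a stopping rule that does not presuppose solvability.

**Corollary 1** *Under the assumptions of Theorem 3.2*(ii), *let $0<\delta<1$ and let $C$ be the constant given there. If*
$$
r_\rho(x)\le\Big(\frac{\delta}{C(1+\|x\|)^2}\Big)^{N_{n,p}},
$$
*then there is a solution within distance $\delta$ of $x$. For fixed $m$, the required number of binary digits is polynomial in $n$, $\tau$, $\log(1+\|x\|)$, and $\log(1/\delta)$.*

*Proof* The right side of (10) is at most $\delta/(1+\|x\|)<1$. The digit count follows from (3) and Theorem 3.2(ii). ∎

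Robinson's upper Lipschitz stability takes the following form.

**Corollary 2** *Consider a solvable polyhedral VIMQVI with $m\ge2$. Let $N$ and $C'$ be as in Theorem 3.2*(i), *or as in* (iii) *if $m=2$, with $\rho=1$. Replace the $F_i$ by arbitrary maps $\tilde F_i$ with $\sup_x\|\tilde F_i(x)-F_i(x)\|\le\varepsilon$. Then every solution $\tilde x$ of the new problem satisfies*
$$
d(\tilde x,\mathrm{Sol})\le C'(1+\|\tilde x\|)^{2-1/N}\varepsilon^{1/N}.
$$

*Proof* The perturbed residual vanishes at $\tilde x$ for some $\lambda$. Nonexpansiveness of the generalized projection gives $r_1(\tilde x)\le\varepsilon$. Now apply (11). ∎

### 3.3 Sharpness

Let $N^*(n,m)$ be the infimum of the real numbers $N\ge1$ with the following property. For every solvable polyhedral VIMQVI in $R^n$ with $m$ criteria, every $\rho>0$, and every bounded set, there is $C$ such that $d(x,\mathrm{Sol})\le Cr_\rho(x)^{1/N}$ on that set.

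Chains of powers are the standard source of large Łojasiewicz exponents [23]. It is also known that pencils with monotone coefficients can have long Jordan chains [24]. The next construction combines the two ideas.

**Theorem 3.3** *Let $1\le q\le m-1$, and let $k_1,\dots,k_q\ge2$ be integers with $\sum k_j\le n$. There is a solvable VVI on $K=R^n$ with $m$ monotone affine maps $F_i$, all of whose coefficients are $0$ or $\pm1$, that has the following property. For every $s\in(0,1/2]$ there is $x(s)\in[0,1]^n$ with*
$$
d(x(s),\mathrm{Sol})\ge s,\qquad r_\rho(x(s))\le\rho\,s^{k_1k_2\cdots k_q}.\tag{13}
$$

*Proof* Write $x=(x^1,\dots,x^q,x')$ with $x^j\in R^{k_j}$. For $t\in R^q$, put $t_{q+1}=0$ and define $A(x,t)\in R^n$ blockwise. The block corresponding to $x'$ is zero. For block $j$, write $k=k_j$ and $z=x^j$, and put $z_{k+1}=t_{j+1}$. For $l=1,\dots,k$, component number $k+1-l$ of this block is
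$$
\epsilon_l\,(z_{l+1}-t_jz_l),\qquad\epsilon_l=\begin{cases}1,&l\le k/2,\\-1,&l>k/2.\end{cases}
$$
The map $A$ is affine in $x$ and in $t$ separately. For $i\le q$, let $F_i$ be $A(\cdot,t)$ at the $i$th unit vector $t$. For $i>q$, let $F_i=A(\cdot,0)$. Then $F_\lambda=A(\cdot,(\lambda_1,\dots,\lambda_q))$ and $R^\lambda_\rho=\rho F_\lambda$.

The linear part of block $j$ has the quadratic form
$$
\sum_{l=1}^{k-1}\epsilon_lz_{k+1-l}z_{l+1}-t_j\sum_{l=1}^k\epsilon_lz_{k+1-l}z_l .
$$
In the first sum the terms $l$ and $k-l$ cancel unless they coincide. In the second sum the same holds for $l$ and $k+1-l$. What remains is $z_{k/2+1}^2$ if $k$ is even, and $t_jz_{(k+1)/2}^2$ if $k$ is odd. Hence every $F_i$ is monotone.

Since $A(0,0)=0$, the origin is a solution. Every solution satisfies $A(x,t)=0$ for some $t$, and so
$$
x^j_l=t_j^{\,l-1}x^j_1,\qquad t_{j+1}=t_j^{\,k_j}x_1^j .
$$
If all $x^j_1$ are nonzero, then $t_{q+1}=0$ forces $t_q=\dots=t_1=0$, and hence $x^1_2=0$. Thus every solution has $x_2^1=0$ or $x^j_1=0$ for some $j$.

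Now take $t_1=s$ and $t_{j+1}=t_j^{\,k_j}$ for $j<q$. Then $\sum t_j<1$, so $t$ comes from some $\lambda\in\Delta$. Define $x(s)$ by $x^j_l=t_j^{\,l-1}$ and $x'=0$. This point has $x^j_1=1$ for all $j$ and $x^1_2=s$, so its distance to $\mathrm{Sol}$ is at least $s$. The vector $A(x(s),t)$ has exactly one nonzero component, of absolute value $t_q^{\,k_q}=s^{k_1\cdots k_q}$. ∎

**Corollary 3** *For all $n\ge1$, $N^*(n,2)=n$. For $m\ge2$ and $p=\min\{m-1,n\}$,*
$$
\lfloor n/p\rfloor^p\le N^*(n,m)\le(22n/p)^p .
$$
*If $m>n/3$, then also $N^*(n,m)\ge3^{\lfloor n/3\rfloor}$.*

*Proof* The upper bounds follow from Theorem 3.2 and (3). Letting $s\to0$ in (13) gives $N^*(n,m)\ge k_1\cdots k_q$. Take $q=p$ and $k_j=\lfloor n/p\rfloor$, or $q=\lfloor n/3\rfloor$ and $k_j=3$. When these choices are not admissible, the claimed lower bound is $1$. ∎

**Remark 3.2** The polynomial digit count in Corollary 1 cannot hold if $m\to\infty$ with $n$. Take $s=1/2$, $k_j=\lfloor\sqrt n\rfloor$, and $q=\min\{m-1,\lfloor\sqrt n\rfloor\}$. Then a point of the unit cube at distance at least $1/2$ from $\mathrm{Sol}$ has $r_1\le2^{-\lfloor\sqrt n\rfloor^q}$, although the data have height $1$.

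**Remark 3.3** The Lipschitz bound of [7, Theorem 3.2] assumes $kL/\mu<1$. Here $\mu$ is the modulus of strong monotonicity, $L$ is the Lipschitz constant of $F_i$, and $k$ is that of the projection as a function of the state. Exponents of the worst order appear as soon as this ratio is allowed to exceed $1$.

To see this, take the $F_i$ of Theorem 3.3 and $\varepsilon>0$. On $R^{2n}$, put $h=\mathrm{id}$, $f_i=0$, and
$$
\hat F_i(x,u)=(x-u+\varepsilon F_i(x),\ x+u),\qquad K(x,u)=R^n\times\{(x+u)/2\}.
$$
One can take $\mu=1$, $L=\sqrt2+2\varepsilon$, and $k=1/\sqrt2$, so that $kL/\mu=1+\sqrt2\,\varepsilon$. The residual vector is $(\rho(x-u+\varepsilon F_\lambda(x)),(u-x)/2)$. Hence the solutions are the pairs $(x,x)$ with $x\in\mathrm{Sol}$, and the residual at $(x(s),x(s))$ is at most $\varepsilon\rho s^{k_1\cdots k_q}$. For $m=2$, the origin is even a common solution of both components.

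## 4 Regularized gap functions and D-gap functions

We now transfer the bounds to the other two gap functions considered in [7], again minimizing over the whole simplex. Throughout this section the VIMQVI is polyhedral and solvable, and $m\ge2$. We take $N=n$ if $m=2$, and $N=N_{n,p}$ otherwise.

### 4.1 Regularized gap function

Put $\phi_\rho(x)=\min_{\lambda\in\Delta}\phi^\lambda_\rho(x)$, where
$$
\phi^\lambda_\rho(x)=\max_{y\in K(x)}\Big\{\langle F_\lambda(x),h(x)-y\rangle+f_\lambda(h(x))-f_\lambda(y)-\frac1{2\rho}\|h(x)-y\|^2\Big\}.
$$
By the minimax theorem, $\phi_\rho(x)$ is the value of a single convex program; compare [5, 11].

**Theorem 4.1** *On $\{x:h(x)\in K(x)\}$, $\phi_\rho$ is a gap function, and for some $C$,*
$$
d(x,\mathrm{Sol})\le C(1+\|x\|)^{2-1/N}\phi_\rho(x)^{1/(2N)}.
$$

*Proof* The expression in braces is strongly concave in $y$ with modulus $1/\rho$. It vanishes at $y=h(x)$, and its maximizer on $K(x)$ is $h(x)-R^\lambda_\rho(x)$. So $h(x)\in K(x)$ implies $\phi^\lambda_\rho(x)\ge\|R^\lambda_\rho(x)\|^2/(2\rho)$. Also, $R^\lambda_\rho(x)=0$ implies $\phi^\lambda_\rho(x)=0$. Apply Theorems 3.1 and 3.2. ∎

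### 4.2 D-gap functions

For $\alpha>\beta>0$, put $G_{\alpha\beta}(x)=\min_{\lambda\in\Delta}\{\phi^\lambda_\alpha(x)-\phi^\lambda_\beta(x)\}$.

**Theorem 4.2** *On $R^n$, $G_{\alpha\beta}$ is a gap function, and for some $C$,*
$$
d(x,\mathrm{Sol})\le C(1+\|x\|)^{2-1/N}G_{\alpha\beta}(x)^{1/(2N)}.
$$

*Proof* Inserting the maximizer for each parameter into the problem for the other gives the standard inequalities [7, 8]
$$
\frac{\alpha-\beta}{2\alpha\beta}\|R^\lambda_\beta(x)\|^2\le\phi^\lambda_\alpha(x)-\phi^\lambda_\beta(x)\le\frac{\alpha-\beta}{2\alpha\beta}\|R^\lambda_\alpha(x)\|^2 .
$$
Minimize over $\lambda$ and apply Theorems 3.1 and 3.2. ∎

**Remark 4.1** For the problems of Theorem 3.3, $\phi_\rho=\rho r_1^2/2$ and $G_{\alpha\beta}=(\alpha-\beta)r_1^2/2$. Hence the exponent $1/(2n)$ in Theorems 4.1 and 4.2 is best possible for two criteria, and the order $n^{-(m-1)}$ is best possible for every fixed $m$.

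## 5 Concluding remarks

For polyhedral VIMQVI, error bounds need none of the monotonicity, projection, or common solution assumptions of [7]. The price is a Hölder exponent. For the residual, its worst value is exactly $1/n$ with two criteria. It has order $n^{-(m-1)}$ for fixed $m$, and it is exponentially small in $n$ when $m$ is proportional to $n$. Monotonicity alone improves none of these three statements.

Our results do not cover the general nonlinear data allowed in [7]. For $m\ge3$ the upper and lower bounds on $N^*(n,m)$ differ by a factor of at most $44^p$, and the exact value remains open.
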